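# A Short Convergence Proof for Semi-Stochastic Training of Recurrent Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian processes with neural kernels are trained on an objective that does not split over the data. Al-Shedivat et al. (2017) nevertheless train them with mini-batches, refreshing the kernel matrix only occasionally. Their main theorem states that the expected gradient norm tends to zero. We prove it from one descent inequality, valid between any two iterates. For consecutive iterates, the inequality shows that the expected objective converges. For more distant iterates, it then shows that the gradient vanishes in mean square. The proof uses no external convergence result. It applies to unbiased mini-batch estimates, as the original analysis intends. We also show that the estimate printed in that analysis needs reweighting for general kernels, and that the theorem is false without this correction.

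## 1. Introduction

Composing a kernel with a recurrent network gives a Gaussian process (GP) that can represent sequential structure. Such models are expensive to train, since every change in the network weights changes the entire kernel matrix. Al-Shedivat et al. (2017), cited below as [A+17], reduce the cost with a *semi-stochastic* method. The kernel hyperparameters follow exact gradients, the weights follow mini-batch gradients, and the kernel matrix is frozen for several steps at a time. Their Theorem 2 states that this method approaches stationarity. Their Theorem 1 is the version without delays.

In this paper, we derive both theorems from two observations. First, the steps taken with one frozen matrix add up to a single stochastic gradient step, so the delay needs no perturbation analysis. Second, Taylor's inequality can be applied once across a whole stretch of iterations, and it then bounds the gradient at the start of the stretch directly.

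We keep the assumptions on the model and all the learning rates allowed in [A+17]. In particular, each partial gradient need only be Lipschitz in its own block of variables. This is what their smoothness assumption displays, although their proof also uses Lipschitz continuity across blocks.

One correction is unavoidable. The original analysis rests on the claim that its mini-batch gradient is unbiased, but the printed formula underweights the off-diagonal entries. We prove the theorems for unbiased weights. For stationary kernels and batches of at least two points, this covers the printed formula as well. For general kernels, we give a counterexample to the uncorrected statement.

## 2. Background

**Recurrent kernels.** We are given input sequences $u_1,\dots,u_N$ and targets $y\in\mathbb R^N$. The matrix $K$ has entries $k_\theta(\phi_W(u_i),\phi_W(u_j))$, with the noise variance added on the diagonal. The network $\phi$ and the base kernel $k$ are differentiable, and $K$ is positive definite. Write $x=(\theta,W)$. Up to scaling and an additive constant, the negative log marginal likelihood is

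$$f(x)=\frac1{2N}\left(y^\top K^{-1}y+\log\det K\right).$$

Its gradient is

$$\nabla f=\frac1{2N}\sum_{i,j}A_{ij}\nabla K_{ij},\qquad A=K^{-1}-K^{-1}yy^\top K^{-1}.$$

**Mini-batches.** A mini-batch selects and reweights terms of this sum. We encode it by a random matrix $Z$, and set

$$g(x;Z)=\frac1{2N}\sum_{i,j}Z_{ij}\,A_{ij}(x)\,\nabla_WK_{ij}(x).\tag{1}$$

**The two algorithms.** Fixed times $1=t_1<t_2<\cdots$ divide the steps into *rounds* $t_n\le t<t_{n+1}$, each of length at most $\tau$. In round $n$ the kernel is frozen at a point $z_n$, and

$$\theta^{t+1}=\theta^t-\mathbf 1\{t=t_n\}\,\lambda_\theta^t\,\nabla_\theta f(x^t),\qquad W^{t+1}=W^t-\lambda_W^t\,g(z_n;Z^t).$$

Algorithm 1 of [A+17] has rounds of length one and $z_n=(\theta^{n+1},W^n)$. Algorithm 2 allows longer rounds. Its pseudocode freezes the kernel at $z_n=x^{t_n}$, while its analysis treats only $W$ as stale, which corresponds to $z_n=(\theta^{t_n+1},W^{t_n})$. We allow either choice.

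**Learning rates and sampling.** As in [A+17], the learning rates are deterministic, and there are constants $0<c\le c'$ and a positive sequence $\alpha_t$ such that

$$c\alpha_t\le\lambda_\theta^t,\lambda_W^t\le c'\alpha_t,\qquad \alpha_{t+1}\le\alpha_t,\qquad\sum_t\alpha_t=\infty,\qquad\sum_t\alpha_t^2<\infty.\tag{2}$$

Let $\mathcal F_n$ be the history before round $n$. Both $x^{t_n}$ and $z_n$ are $\mathcal F_n$-measurable. We call the mini-batches *unbiased* if the matrices $Z^t$ are uniformly bounded and $\mathbb E[Z^t_{ij}\mid\mathcal F_n]=1$ for all $i,j$ and all $t$ in round $n$. In that case (1) gives

$$\mathbb E[g(z_n;Z^t)\mid\mathcal F_n]=\nabla_Wf(z_n).\tag{3}$$

Appendix A gives explicit weights with this property.

## 3. Related work

The proof in [A+17] adapts the block stochastic gradient analysis of Xu and Yin (2015), which has three stages. A one-step descent estimate gives $\sum_t\alpha_t\mathbb E\|\nabla f(x^t)\|^2<\infty$. A second estimate shows that the expected squared gradient changes by $O(\alpha_t)$ per step. A lemma on real sequences then excludes oscillation. To treat delays, [A+17] add a spectral perturbation bound. That bound does not tend to zero with the learning rate, so by itself it does not remove the bias caused by staleness.

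Zhou et al. (2021) use the same three stages for delayed stochastic gradients. Li and Milzarek (2022) package the last stage as a general theorem, proved by following crossings between two levels. Orabona (2020) uses a related sequence lemma to shorten the almost sure analysis of Bertsekas and Tsitsiklis (2000). Bottou et al. (2018) obtain convergence in expectation under additional smoothness.

The closest technique to ours is the time-window analysis of Tadić (2015) and Qiu et al. (2024). The idea of measuring descent over a stretch of fixed total step size belongs to that literature. Qiu et al. work along sample paths. They partition time into windows, bound the maximal accumulated noise and the motion within each window, and telescope over the partition. We work in expectation, start a window at every iterate, and let its length shrink at the end. The triangle inequality then suffices to control the motion.

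Our argument therefore needs no weighted series of gradients, crossing lemma, or martingale maximal inequality. Its other ingredients are classical. The final limit resembles the proof of Barbălat's lemma. Treating a pass through the data as one step is standard for incremental methods (Bertsekas and Tsitsiklis, 2000). Lemma 1 uses Landau's device of bounding a first derivative by function values and a second-order remainder.

## 4. Analyzing semi-stochastic training

The results of [A+17] can be summarized as follows, for unbiased mini-batches.

**Theorem 1 (informal).** *With learning rates satisfying (2), the gradient at the iterates of Algorithm 1 tends to zero in mean square.*

**Theorem 2 (informal).** *The same holds for Algorithm 2, for every finite delay bound $\tau$.*

Condition (2) includes the rates of order $t^{-(1+\delta)/2}$ and $\tau^{-1}t^{-(1+\delta)/2}$, with $0<\delta\le1$, that appear in their informal statements.

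**One inequality, used twice.** Let $x_n$ be the iterate at the start of round $n$, and let $h$ measure the total step size between rounds $m$ and $n$. Apart from a summable error, we show that

$$\mathbb Ef(x_n)\le\mathbb Ef(x_m)-\frac c2\,h\,\mathbb E\|\nabla f(x_m)\|^2+Ch^2.$$

Taking $n=m+1$ shows that $\mathbb Ef(x_n)$ converges. Now hold $h$ nearly fixed and let $m\to\infty$. The two objective values cancel, leaving $\limsup_m\mathbb E\|\nabla f(x_m)\|^2\le 2Ch/c$, with $h$ as small as we like.

**Why does the delay disappear?** Every mini-batch gradient in round $n$ estimates the same vector, $\nabla_Wf(z_n)$. Their weighted average is therefore one more unbiased estimate of it.

Appendix B contains the formal statements and complete proofs.

## 5. Discussion

Semi-stochastic training converges because a gradient that is large in mean square forces a definite decrease of the expected objective over the next short window. A convergent sequence cannot keep making such decreases. The structure of the GP is needed only to make the estimates unbiased and bounded. Like the original theorem, the result assumes that the iterates have bounded second moments, and it asserts stationarity without a rate.

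## Appendix A. Mini-batch gradients for recurrent kernels

Suppose that, given the history before the round, the batch $I$ is a uniform subset of $\{1,\dots,N\}$ of a prescribed size $b$. This holds for independent batches, and also for batches cut from a fresh random permutation in each round. Dividing by inclusion probabilities (Horvitz and Thompson, 1952) gives two natural choices:

$$Z_{ij}=\frac{\mathbf 1\{i\in I\}}{\Pr(i\in I)}\qquad\text{or, if }b\ge2,\qquad Z_{ij}=\frac{\mathbf 1\{i,j\in I\}}{\Pr(i,j\in I)}.\tag{A.1}$$

Both have mean one and are at most $N^2$, so both are unbiased. The second uses only the sub-matrix indexed by the batch.

**The printed weights.** The formula in [A+17] corresponds to $Z_{ij}=(N/b)\mathbf 1\{i,j\in I\}$. Its mean is $1$ on the diagonal and $\kappa=(b-1)/(N-1)$ elsewhere.

For a stationary base kernel, $\nabla_WK_{ii}=0$. If $b\ge2$, the printed estimate is then exactly $\kappa$ times the second estimate in (A.1). Since $1/(N-1)\le\kappa\le1$, this factor can be absorbed into $\lambda_W^t$ without violating (2). Our proofs therefore cover the printed algorithm in this case.

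**A counterexample for general kernels.** Fix any $1\le b<N$. Take a scalar weight with $\phi_W\equiv W$, the kernel $k(r,r')=\sin r\sin r'$, unit noise variance, and $y=y_0\mathbf 1$. Nothing depends on $\theta$. With $q=\sin^2W$,

$$K=\mathrm{Id}+q\mathbf 1\mathbf 1^\top,\qquad A=\mathrm{Id}-\beta\mathbf 1\mathbf 1^\top,\qquad\beta=\frac q{1+Nq}+\frac{y_0^2}{(1+Nq)^2}.$$

For every batch the printed estimate equals $\frac12(1-b\beta)\sin2W$, whereas $\nabla_Wf=\frac12(1-N\beta)\sin2W$.

Start at $W=\pi/4$. Since $q/(1+Nq)<1/b$, we can choose $y_0$ so that $\beta=1/b$ there. Then neither algorithm ever moves, and the gradient remains $\frac12(1-N/b)\ne0$. Assumptions 1–6 below all hold, because $f$ and $k$ are smooth and periodic, $\phi$ is linear, the iterates are constant, and $K\succeq\mathrm{Id}$.

## Appendix B. Convergence results

We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Constants in $\lesssim$ and $O(\cdot)$ may depend on the problem, on $\tau$, and on the constants in the hypotheses, but never on an iteration index. The assumptions are numbered as in [A+17].

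### B.1 Alternating updates

**Assumption 1.** In Algorithm 1, $\mathbb E\|g(z_n;Z^n)-\nabla_Wf(z_n)\|^2\le\sigma^2$ for all $n$.

**Assumption 2.** The function $f$ is bounded below, $\nabla_\theta f$ is $L$-Lipschitz in $\theta$, and $\nabla_Wf$ is $L$-Lipschitz in $W$.

**Assumption 3.** $\mathbb E\|x^t\|^2\le\rho^2$ for all $t$.

Assumption 3 is slightly weaker than the original, which bounds $\theta^t$ without an expectation. Assumption 2 gives Taylor's inequality for any vector $v$ supported on one of the two blocks:

$$|f(x+v)-f(x)-\langle\nabla f(x),v\rangle|\le\tfrac L2\|v\|^2.\tag{B.1}$$

The next lemma is immediate when $\nabla f$ is Lipschitz in all variables jointly, as the earlier proofs require. We prove it only to avoid that stronger hypothesis.

**Lemma 1.** *Under Assumption 2,*

$$\|\nabla f(x)\|\lesssim1+\|x\|,\qquad\|\nabla f(x)-\nabla f(x')\|^2\lesssim(1+\|x\|+\|x'\|)\,\|x-x'\|.$$

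*Proof.* Add a constant so that $f\ge1$, and let $B$ be either block. Taking $v=-\nabla_Bf(x)/L$ in (B.1) gives $\|\nabla_Bf\|^2\le2Lf$. Thus $\|\nabla f\|\le2\sqrt{Lf}$. It follows that $\sqrt f$ is Lipschitz, which gives the first bound.

Next let $d=\nabla_Bf(x)-\nabla_Bf(x')$ and $v=d/(2L)$. Using (B.1) at $x$ and at $x'$,

$$\frac{\|d\|^2}{4L}=\langle d,v\rangle-L\|v\|^2\le|f(x+v)-f(x'+v)|+|f(x)-f(x')|.\tag{B.2}$$

By the first bound, all four points have norm $O(1+\|x\|+\|x'\|)$, and so does the gradient on the segments between them. The mean value theorem gives the second bound. ∎

By Cauchy–Schwarz, random points $X,X'$ with second moments $O(1)$ therefore satisfy

$$\mathbb E\|\nabla f(X)\|^2\lesssim1,\qquad\mathbb E\|\nabla f(X)-\nabla f(X')\|^2\lesssim\|X-X'\|_{L^2}.\tag{B.3}$$

Also $\mathbb Ef(X)$ is finite, since $f$ grows at most quadratically. Under Assumption 3, these facts apply to every point that takes its $\theta$ from one iterate and its $W$ from another.

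**Lemma 2.** *Let Assumption 2 hold. Let $x_n=(\theta_n,W_n)$ be adapted to a filtration $(\mathcal F_n)$ and satisfy*

$$\theta_{n+1}=\theta_n-\lambda_n\nabla_\theta f(x_n),\qquad W_{n+1}=W_n-\mu_nv_n,\qquad\mathbb E\|x_n\|^2+\mathbb E\|v_n\|^2\lesssim1.$$

*Suppose the step sizes are deterministic, with $0<ca_n\le\lambda_n,\mu_n\lesssim a_n$, $\sum a_n=\infty$, and $\sum a_n^2<\infty$. Put*

$$\bar v_n=\mathbb E[v_n\mid\mathcal F_n],\qquad\varepsilon_n=\mathbb E\|\bar v_n-\nabla_Wf(x_n)\|^2.$$

*If $\sum a_n\varepsilon_n<\infty$, then $\mathbb E\|\nabla f(x_n)\|^2\to0$.*

*Proof.* Write $F_n=\mathbb Ef(x_n)$. Fix $m<n$ and put $h=a_m+\dots+a_{n-1}$. Step $j$ has $L^2$ norm $O(a_j)$, so

$$\|x_j-x_m\|_{L^2}\lesssim h\qquad(m\le j\le n).\tag{B.4}$$

Let $(d_\theta,d_W)=\nabla f(x_m)$ and $p=\nabla_\theta f(\theta_m,W_n)$. Pass from $x_m$ to $x_n$ by changing $W$ first and $\theta$ second. By (B.1),

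$$f(x_n)\le f(x_m)+\langle d_W,W_n-W_m\rangle+\langle p,\theta_n-\theta_m\rangle+\tfrac L2\|x_n-x_m\|^2.$$

Substitute the updates and take expectations. Since $d_W$ is $\mathcal F_m$-measurable,

$$F_n\le F_m-\sum_{j=m}^{n-1}\Big(\mu_j\,\mathbb E\langle d_W,\bar v_j\rangle+\lambda_j\,\mathbb E\langle p,\nabla_\theta f(x_j)\rangle\Big)+O(h^2).$$

By (B.3) and (B.4), both $p$ and $\nabla_\theta f(x_j)$ have mean squared distance $O(h)$ from $d_\theta$. Likewise $\mathbb E\|\bar v_j-d_W\|^2\le2\varepsilon_j+O(h)$. For any vectors $r,s,d$,

$$2\langle r,s\rangle\ge\|d\|^2-\|r-d\|^2-\|s-d\|^2,$$

because the two sides differ by $\|r+s-d\|^2$. Hence

$$\mathbb E\langle d_W,\bar v_j\rangle\ge\tfrac12\mathbb E\|d_W\|^2-\varepsilon_j-O(h),\qquad\mathbb E\langle p,\nabla_\theta f(x_j)\rangle\ge\tfrac12\mathbb E\|d_\theta\|^2-O(h).$$

Summing over $j$ gives, with $C$ independent of $m$ and $n$,

$$\boxed{\,F_n\le F_m-\frac c2\,h\,\mathbb E\|\nabla f(x_m)\|^2+Ch^2+\sum_{j=m}^{n-1}\mu_j\varepsilon_j.\,}\tag{B.5}$$

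First take $n=m+1$. Then (B.5) shows that $F_m+\sum_{j\ge m}(Ca_j^2+\mu_j\varepsilon_j)$ is nonincreasing. It is bounded below, so $F_m$ converges.

Next fix $\eta>0$, and for each $m$ take the first $n$ with $h\ge\eta$. Such an $n$ exists because $\sum a_j=\infty$. As $m\to\infty$, we have $h\to\eta$ because $a_j\to0$, while $F_m-F_n$ and the last sum in (B.5) tend to zero. Thus

$$\limsup_{m\to\infty}\mathbb E\|\nabla f(x_m)\|^2\le2C\eta/c.$$

Let $\eta\to0$. ∎

**Theorem 1.** *Run Algorithm 1 with unbiased mini-batches and learning rates satisfying (2). Under Assumptions 1–3, $\mathbb E\|\nabla f(x^t)\|^2\to0$. In particular, $\mathbb E\|\nabla f(x^t)\|\to0$.*

*Proof.* Apply Lemma 2 with $x_n=x^n$, $a_n=\alpha_n$, and $v_n=g(z_n;Z^n)$. Assumption 1 and (B.3) give $\mathbb E\|v_n\|^2\lesssim1$. By (3), $\bar v_n=\nabla_Wf(z_n)$. The points $z_n$ and $x_n$ differ by one $\theta$-step, of $L^2$ norm $O(a_n)$. So (B.3) gives $\varepsilon_n\lesssim a_n$, and $\sum a_n\varepsilon_n<\infty$. The last assertion follows from Jensen's inequality. ∎

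### B.2 Delayed kernel updates

The following assumptions hold uniformly in the inputs and parameters.

**Assumption 4.** The map $W\mapsto\phi_W(u)$ is $L$-Lipschitz.

**Assumption 5.** The kernel $k$ is $G$-Lipschitz in each argument. Its partial gradient in each argument is $J$-Lipschitz in that argument.

**Assumption 6.** $K\succeq\gamma\,\mathrm{Id}$ for some $\gamma>0$.

**Theorem 2.** *Run Algorithm 2 with unbiased mini-batches, rounds of length at most $\tau$, and learning rates satisfying (2). Under Assumptions 2–6, $\mathbb E\|\nabla f(x^t)\|^2\to0$. In particular, $\mathbb E\|\nabla f(x^t)\|\to0$.*

*Proof.* Each round is one step of the recursion in Lemma 2, with

$$x_n=x^{t_n},\qquad a_n=\alpha_{t_n},\qquad\lambda_n=\lambda_\theta^{t_n},\qquad\mu_n=\sum_t\lambda_W^t,\qquad v_n=\sum_t\frac{\lambda_W^t}{\mu_n}\,g(z_n;Z^t),$$

where the sums run over round $n$. We check the hypotheses.

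- Since $\alpha_t$ is nonincreasing, $ca_n\le\lambda_n,\mu_n\le\tau c'a_n$ and $\sum a_n\ge\tau^{-1}\sum\alpha_t=\infty$. Also $\sum a_n^2\le\sum\alpha_t^2<\infty$.
- Assumptions 4–6 give $\|\nabla_WK_{ij}\|\le2GL$ and $|A_{ij}|\le\gamma^{-1}+\gamma^{-2}\|y\|^2$. So the estimates (1) are uniformly bounded, as are their convex combinations $v_n$.
- By (3), $\bar v_n=\nabla_Wf(z_n)$. The points $z_n$ and $x_n$ differ by at most one $\theta$-step, so $\varepsilon_n\lesssim a_n$ by (B.3).

Lemma 2 gives $\mathbb E\|\nabla f(x_n)\|^2\to0$. For any $t$ in round $n$ we have $\|x^t-x_n\|_{L^2}\lesssim a_n\to0$, so (B.3) extends the limit to all iterates. ∎

This completes the proof of the main theorem. The description of the stale gradient in [A+17] admits two other readings, which Lemma 2 also covers. In both remarks, the entries of $Z^t$ have conditional mean one given everything before step $t$, as they do for independent batches.

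**Remark 1 (a sliding delay).** Suppose $\theta$ takes an exact gradient step at every $t$, and the estimate (1) is evaluated at $x^{s}$ or at $(\theta^{t+1},W^{s})$, for a prescribed $s\ge1$ with $t-\tau\le s\le t$. Apply Lemma 2 to the individual steps. For $t>\tau$, the evaluation point is within $O(\alpha_{t-\tau})$ of $x^t$ in $L^2$. Thus (B.3) gives $\alpha_t\varepsilon_t\lesssim\alpha_{t-\tau}^2$, which is summable.

**Remark 2 (fresh back-propagation).** Each term of (1) involves an entry of $A$, the derivative $Dk$, and the network Jacobians. Suppose the Jacobians, and possibly $Dk$, use the current weights $W^t$, with $\theta$ held at its value $\hat\theta$ in $z_n$.

All three factors are bounded. The matrix $A$ is Lipschitz in $W$, by the identity $K^{-1}-K'^{-1}=K^{-1}(K'-K)K'^{-1}$. Applying (B.2) to $k$, with $J$ in place of $L$, shows that $Dk$ is $\frac12$-Hölder in its arguments, and hence in $W$. Since $\|W^t-W^{t_n}\|\lesssim a_n$, the estimate differs from $g((\hat\theta,W^t);Z^t)$ by $O(\sqrt{a_n})$.

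The latter has conditional mean $\nabla_Wf(\hat\theta,W^t)$, whose mean squared distance from $\nabla_Wf(x_n)$ is $O(a_n)$ by (B.3). The tower property and Jensen's inequality give $\varepsilon_n\lesssim a_n$, and the rest of the proof of Theorem 2 is unchanged.
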